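\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\title[Voit's estimate for $\beta$-Hermite ensembles]
{A short proof of Voit's estimate for $\beta$-Hermite ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be the ordered $\beta$-Hermite ensemble of dimension $N\ge2$ with
$\beta=2k>0$, and let $z$ list the zeros of the Hermite polynomial $H_N$ in the
same order. We show that
$P(\|X/\sqrt{2k}-z\|_2>\epsilon)\le\sqrt N\,(1+\sqrt N\epsilon)^N e^{-k\epsilon^2}$
for all $\epsilon>0$. An estimate of Voit (2025) follows in a few lines, with the
same constants and on its whole range of parameters. The proof rests on one
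explicit change of variables and does not use the value of the normalization
constant of the ensemble.
\end{abstract}

\maketitle

\section{Introduction}

When $\beta$ is large, the suitably scaled points of a $\beta$-Hermite ensemble lie
close to the zeros of a Hermite polynomial. To make this precise, fix $N\ge2$ and
$\beta=2k>0$. Let $X_{k,N}$ be a random vector in the Weyl chamber
$\{x\in\mathbb R^N:\ x_1\ge\ldots\ge x_N\}$ with density proportional to
\begin{equation}\label{density}
 e^{-\|x\|^2/2}\prod_{i<j}(x_i-x_j)^{2k},
\end{equation}
where $\|\cdot\|$ always denotes the Euclidean norm. Let $z=(z_1,\ldots,z_N)$ consist
of the zeros $z_1>\ldots>z_N$ of the Hermite polynomial $H_N$ for the weight
$e^{-x^2}$. This note is about upper bounds for
$$p(\epsilon):=P(\|Y\|>\epsilon),\qquad\text{where}\qquad
 Y:=\frac{X_{k,N}}{\sqrt{2k}}-z .$$

For fixed $N$ and $k\to\infty$, the vector $\sqrt{2k}\,Y$ has a Gaussian limit
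\cite{DE2, V1}, whose inverse covariance matrix has the eigenvalues $1,\ldots,N$
\cite{AV}. Dette and Imhof \cite{DI} obtained tail bounds for the maximum norm of $Y$
from the tridiagonal model of \cite{DE1}. The work closest to ours is that of Voit
\cite{V2}, whose main result, Proposition 2.5, is an explicit bound for $p(\epsilon)$.
His proof, the only earlier one that we know, compares the density of $Y$ with that of
the Gaussian approximation. The comparison of the normalizations uses Mehta's
integral, the discriminant of $H_N$ and Stirling's series. The comparison of the
exponents uses a Taylor expansion of order four, a bound for
$\sum_{i\ne j}(z_i-z_j)^{-4}$ and a lower bound for the gaps between the zeros.

Our proof needs none of these tools. We substitute one explicit map into the
normalization integral of the ensemble. The unknown value of this integral cancels,
and what remains is an exponential moment bound. It leads to
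$$p(\epsilon)\le\sqrt N\,(1+\sqrt N\epsilon)^N e^{-k\epsilon^2}
 \qquad(N\ge2,\ k>0,\ \epsilon>0)$$
and then to Voit's estimate; see Proposition \ref{main} and Corollary \ref{voit}.

Two ingredients are shared with \cite{V2}: the centering of the density at $z$, and the
eigenvalues mentioned above. Both are derived below from the differential equation
of $H_N$. The bounds in Lemma \ref{centered} are a variant of standard inequalities
for self-concordant functions, and the factor $(1+r)^{-1}$ in our map is familiar from
the damped Newton method for such functions; see Section 4.1 of \cite{N}.
Nonlinear substitutions are also a classical tool for Laplace integrals; see \cite{KK}
for a recent use of polynomial ones in high dimensions.

\section{Tail bounds for Hermite ensembles}

We first fix some notation. For $y\in\mathbb R^N$ and $i<j$ put
$$u_{ij}(y):=\frac{y_i-y_j}{z_i-z_j},\qquad
 r(y):=\Bigl(\sum_{i<j}u_{ij}(y)^2\Bigr)^{1/2}.$$
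Then $r(y)^2=\langle Ly,y\rangle$, where $L$ is the symmetric matrix given by
$$(Ly)_i:=\sum_{j:\,j\ne i}\frac{y_i-y_j}{(z_i-z_j)^2}.$$

The following facts about the zeros are known. The identity is due to Stieltjes
\cite[Section 6.7]{S}. For the eigenvalues see \cite{ABCOP} and
\cite[Theorem 3.1]{AV}; we give a condensed form of the argument in \cite{AV}.

\begin{lemma}\label{zeros}
The matrix $L$ has the eigenvalues $0,1,\ldots,N-1$, and
\begin{equation}\label{stieltjes}
 \sum_{j:\,j\ne i}\frac1{z_i-z_j}=z_i\qquad(i=1,\ldots,N).
\end{equation}
\end{lemma}

\begin{proof}
The sum in \eqref{stieltjes} equals $H_N''(z_i)/(2H_N'(z_i))$, which is $z_i$ because
$H_N''-2xH_N'+2NH_N=0$.

The vectors $v_m:=(z_1^m,\ldots,z_N^m)$, $0\le m\le N-1$, form a basis of
$\mathbb R^N$, with $v_0=(1,\ldots,1)$ and $Lv_0=0$. For $m\ge1$ we have
$$\frac{s^m-t^m}{(s-t)^2}=\frac{ms^{m-1}}{s-t}-q_m(s,t)$$
with a polynomial $q_m$ of total degree at most $m-2$ (and $q_1=0$). Hence, by
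\eqref{stieltjes},
$$(Lv_m)_i=mz_i^m+q_m(z_i,z_i)-\sum_{j=1}^Nq_m(z_i,z_j).$$
Thus $Lv_m-mv_m$ lies in the span of $v_0,\ldots,v_{m-2}$, so $L$ is triangular in this
basis with diagonal $0,1,\ldots,N-1$.
\end{proof}

Next we describe the distribution of $Y$. Put
$$W(y):=2\sum_{i<j}\bigl(u_{ij}(y)-\ln(1+u_{ij}(y))\bigr)$$
if $u_{ij}(y)>-1$ for all $i<j$, and $W(y):=+\infty$ otherwise.

\begin{lemma}\label{centered}
The density of $Y$ on $\mathbb R^N$ is proportional to $e^{-k(\|y\|^2+W(y))}$. Moreover,
\begin{equation}\label{sandwich}
 W(y)\ge\frac{r(y)^2}{1+r(y)}\quad\text{for all }y,\qquad
 W(y)\le\frac{r(y)^2}{1-r(y)}\quad\text{if }r(y)<1.
\end{equation}
\end{lemma}

\begin{proof}
The point $x=\sqrt{2k}\,(z+y)$ lies in the open chamber precisely when all
$u_{ij}(y)>-1$. In this case \eqref{density} is a constant multiple of
$$e^{-k\|y\|^2-2k\langle y,z\rangle}\prod_{i<j}(1+u_{ij}(y))^{2k},$$
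and $\langle y,z\rangle=\sum_{i<j}u_{ij}(y)$ by \eqref{stieltjes}. This proves the first
claim. The second follows from $|u_{ij}(y)|\le r(y)$ and
\[2(u-\ln(1+u))=u^2\int_0^1\frac{2t}{1+tu}\,dt\qquad(u>-1).\qedhere\]
\end{proof}

These two lemmas are all the preparation that the main bound requires.

\begin{proposition}\label{main}
For all $N\ge2$, $k>0$ and $\epsilon>0$,
\begin{equation}\label{main-bound}
 P\Bigl(\Bigl\|\frac{X_{k,N}}{\sqrt{2k}}-z\Bigr\|>\epsilon\Bigr)
 \le\sqrt N\,(1+\sqrt N\epsilon)^N e^{-k\epsilon^2}.
\end{equation}
\end{proposition}

Before giving the proof, we deduce Voit's estimate. As
$(1+\sqrt N\epsilon)^N\le\exp(N^{3/2}\epsilon)$, the proposition yields
\begin{equation}\label{small}
 p(\epsilon)\le\sqrt{eN}\,e^{-k\epsilon^2}\qquad\text{whenever}\qquad
 4N^3\epsilon^2\le1.
\end{equation}

\begin{corollary}[cf.\ {\cite[Proposition 2.5]{V2}}]\label{voit}
Let $N\ge2$ and $k,\epsilon>0$ with $2k\epsilon^2\ge1$. Then
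\begin{equation}\label{voit-bound}
 P\Bigl(\Bigl\|\frac{X_{k,N}}{\sqrt{2k}}-z\Bigr\|>\epsilon\Bigr)
 \le a+e^{-a}\cdot\frac{\sqrt{eN}}2\,(2k\epsilon^2+1)\,e^{-k\epsilon^2},
\end{equation}
where
$$a:=\frac{32}3\epsilon^4kN^3-\frac{N-1}{26k}.$$
In particular, \eqref{voit-bound} holds under the assumptions of \cite{V2}, which are
$k\ge1$ and $\sqrt{(1+\ln N)/(2k)}\le\epsilon\le1/(2\sqrt N)$.
\end{corollary}

\begin{proof}
From $2k\epsilon^2\ge1$ we get
$a\ge\frac{16}3N^3\epsilon^2-\frac1{13}N\epsilon^2\ge4N^3\epsilon^2>0$.
If $a\ge1$, then \eqref{voit-bound} is trivial. If $a<1$, then \eqref{small} applies, and
$$p(\epsilon)=(1-e^{-a})p(\epsilon)+e^{-a}p(\epsilon)
 \le a+e^{-a}\sqrt{eN}\,e^{-k\epsilon^2}.$$
Since $(2k\epsilon^2+1)/2\ge1$, this implies \eqref{voit-bound}.
\end{proof}

The factor $e^{-a}$ is called $E$ in \cite{V2}. The proof shows that the additive error
$a$ and this factor can both be dropped whenever $a<1$.

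As an example, take $\epsilon=c\,(k^{-1}\ln k)^{1/2}$ with $c>0$ and $k>1$. Then
\eqref{small} becomes
$$p(\epsilon)\le\sqrt{eN}\,k^{-c^2}\qquad\text{for}\qquad4c^2N^3\ln k\le k.$$
For $c=1$, Corollary 2.6 of \cite{V2} gives the order $N^3(\ln k)^2/k$, and it is
conjectured there that $N^3$ can be replaced by $N$. Our bound confirms this in the
range $4N^3\ln k\le k$; we do not prove the conjecture for all $N$ and $k$.

It remains to prove the proposition.

\begin{proof}[Proof of Proposition \ref{main}]
Let $U:=\{y\in\mathbb R^N:\ y_1+\ldots+y_N=0\}$, and write
$Y=Y_0+\eta\,v_0/\sqrt N$ with $Y_0\in U$ and $\eta\in\mathbb R$. The function $W$ depends
only on differences of coordinates, so the density in Lemma \ref{centered} factorizes.
Hence $Y_0$ and $\eta$ are independent, $\eta$ is centered normal with variance $1/(2k)$,
and $Y_0$ has the density $Z^{-1}e^{-k(\|y\|^2+W(y))}$ on $U$ for some
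$Z\in(0,\infty)$. We claim that
\begin{equation}\label{moment}
 \mathbb E\,g(\|Y_0\|)\le\sqrt N\qquad\text{for}\qquad
 g(t):=\frac{e^{kt^2}}{(1+\sqrt N\,t)^N}\quad(t\ge0).
\end{equation}

By Lemma \ref{zeros}, the restriction of $L$ to $U=v_0^\perp$ has the eigenvalues
$1,\ldots,N-1$. So $r$ is a Euclidean norm on $U$ with $r(y)\le\sqrt N\|y\|$, and the
operator $A:=(L(I+L)^{-1})^{1/2}$ on $U$ satisfies
\begin{equation}\label{A}
 \|Ay\|^2+r(Ay)^2=r(y)^2,\qquad
 \det A=\prod_{m=1}^{N-1}\sqrt{\frac m{m+1}}=\frac1{\sqrt N}.
\end{equation}
Our change of variables is
$$T:U\to U,\qquad T(y):=\frac{Ay}{1+r(y)}.$$
Write $w:=T(y)$, $r:=r(y)$ and $\rho:=r/(1+r)$. By \eqref{A} we have
$\|w\|^2+r(w)^2=\rho^2$, and in particular $r(w)\le\rho<1$. The two bounds in
\eqref{sandwich} now fit together exactly:
\begin{equation}\label{key}
 \|w\|^2+W(w)\le\frac{\|w\|^2+r(w)^2}{1-\rho}=\frac{\rho^2}{1-\rho}
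 =\frac{r^2}{1+r}\le W(y).
\end{equation}
In polar coordinates for the norm $r$ on the $(N-1)$-dimensional space $U$, the map
$y\mapsto y/(1+r(y))$ keeps the direction and changes the radius from $r$ to $\rho$.
It is therefore injective with Jacobian $(\rho/r)^{N-2}\,d\rho/dr=(1+r)^{-N}$. So $T$ is
injective with Jacobian $N^{-1/2}(1+r(y))^{-N}$, and \eqref{key} gives
$$Z\ge\int_{T(U)}e^{-k(\|w\|^2+W(w))}\,dw
 \ge\frac1{\sqrt N}\int_U\frac{e^{-kW(y)}}{(1+r(y))^N}\,dy
 \ge\frac Z{\sqrt N}\,\mathbb E\,g(\|Y_0\|).$$
Cancelling $Z$, we obtain \eqref{moment}.

We finish with a Markov-type argument. The assertion \eqref{main-bound} reads
$p(\epsilon)\le\sqrt N/g(\epsilon)$, so we may assume that $g(\epsilon)>1$. Then
\begin{equation}\label{markov}
 \min\bigl(1,e^{k(t^2-\epsilon^2)}\bigr)\le\frac{g(t)}{g(\epsilon)}\qquad(t\ge0).
\end{equation}
Indeed, for $t\le\epsilon$ this is clear from the definition of $g$. For $t>\epsilon$ we
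have $g(t)\ge g(\epsilon)$, because $\ln g$ is convex and $g(0)=1<g(\epsilon)$.
The standard Gaussian tail bound gives $P(\eta^2>s)\le\min(1,e^{-ks})$ for all
$s\in\mathbb R$. As $\|Y\|^2=\|Y_0\|^2+\eta^2$, we may condition on $Y_0$ and use
\eqref{markov} and \eqref{moment} to conclude that
\[p(\epsilon)\le\mathbb E\min\bigl(1,e^{k(\|Y_0\|^2-\epsilon^2)}\bigr)
 \le\frac{\mathbb E\,g(\|Y_0\|)}{g(\epsilon)}\le\frac{\sqrt N}{g(\epsilon)}.\qedhere\]
\end{proof}

\begin{thebibliography}{ABCOP}

\bibitem[ABCOP]{ABCOP} S. Ahmed, M. Bruschi, F. Calogero, M.A. Olshanetsky,
A.M. Perelomov, Properties of the zeros of the classical polynomials and of the Bessel
functions. \textit{Nuovo Cimento B} 49 (1979), 173--199.

\bibitem[AV]{AV} S. Andraus, M. Voit, Central limit theorems for multivariate Bessel
processes in the freezing regime II: the covariance matrices.
\textit{J. Approx. Theory} 246 (2019), 65--84.

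\bibitem[DI]{DI} H. Dette, L.A. Imhof, Uniform approximation of eigenvalues in Laguerre
and Hermite $\beta$-ensembles by roots of orthogonal polynomials.
\textit{Trans. Amer. Math. Soc.} 359 (2007), 4999--5018.

\bibitem[DE1]{DE1} I. Dumitriu, A. Edelman, Matrix models for beta ensembles.
\textit{J. Math. Phys.} 43 (2002), 5830--5847.

\bibitem[DE2]{DE2} I. Dumitriu, A. Edelman, Eigenvalues of Hermite and Laguerre
ensembles: large beta asymptotics.
\textit{Ann. Inst. H. Poincar\'e Probab. Statist.} 41 (2005), 1083--1099.

\bibitem[KK]{KK} A. Katsevich, A. Katsevich, High-dimensional Laplace asymptotics up to
the concentration threshold. Preprint 2026, arXiv:2602.23151.

\bibitem[N]{N} Y. Nesterov, \textit{Introductory Lectures on Convex Optimization}.
Kluwer, Boston, 2004.

\bibitem[S]{S} G. Szeg\H{o}, \textit{Orthogonal Polynomials}. 4th ed.,
Amer. Math. Soc., Providence, 1975.

\bibitem[V1]{V1} M. Voit, Central limit theorems for multivariate Bessel processes in the
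freezing regime. \textit{J. Approx. Theory} 239 (2019), 210--231.

\bibitem[V2]{V2} M. Voit, An estimate for $\beta$-Hermite ensembles via the zeros of
Hermite polynomials. arXiv preprint, February 2025.

\end{thebibliography}

\end{document}
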